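# Exact Dimension and Correlation Thresholds for Minimum-Range Extraction of Bounded Vector Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum-range contrast is known to be discriminant, that is, free of mixing local maxima, when one output is extracted from independent bounded scalar sources. This paper treats $P$ outputs and bounded vector sources of total dimension $K>P$. The mixture is noise-free and invertible, the source covariance is nonsingular, and the range is the volume of the convex hull of the output support. Let $q$ be the smallest of $P$, $K-P$, and the second largest source dimension. The contrast is proved to be discriminant for all independent sources of the given dimensions if and only if $q\le2$. Independence can be weakened to the requirement that the convex hull of the joint support be a Cartesian product. Then $q=1$ tolerates any correlation, and $q=2$ tolerates canonical correlations up to $1/\sqrt{10}$, which is the best dimension-free bound. For two sources, the exact correlation threshold is found in all dimensions.**

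***Index Terms*—Blind source separation (BSS), bounded component analysis, discriminacy, independent subspace analysis, mixed volumes, range.**

## I. Introduction

Blind source separation (BSS) recovers hidden signals from their linear mixtures, usually by maximizing a contrast function [1]. In many applications a source is a vector whose entries depend on each other. A communication symbol, for instance, has two real components, and the electrical activity of a heart spans several dimensions. Multidimensional component analysis was introduced for such signals [2]–[4].

Contrasts are maximized by local search, so their local maxima matter. A contrast is called *discriminant* when none of them mixes the sources. Kurtosis-based deflation has this property for scalar sources with nonzero kurtosis [5], whereas entropy may fail to have it [6]. Vrins, Lee, and Verleysen [7] proved it for the range of one output, divided by its standard deviation, when the sources are independent bounded scalars. Later work has covered several outputs, each measured by its own range [9], [10], and dependent real or complex scalar sources [11]–[13].

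In [7], the range is the Lebesgue measure of the convex hull of the support. This definition applies unchanged to a vector output, and we determine how far discriminacy then extends. Consider $P$ outputs and bounded sources of dimensions $d_1\ge d_2\ge\cdots$, with nonsingular covariance and total dimension $K>P$. Put

$$q=\min\{P,\;K-P,\;d_2\}. \tag{1}$$

Assume that the convex hull of the joint support is the product of the hulls of the sources, as it is under independence. There are three regimes.

- If $q=1$, the contrast is discriminant whatever the correlations.
- If $q=2$, it is discriminant when the canonical correlations between each source and the others are at most $1/\sqrt{10}$. For two sources we find the exact threshold, which lies in $(1/\sqrt{10},1/\sqrt5]$.
- If $q\ge3$, some independent sources produce a strict mixing local maximum.

The theorem of [7] is the case of independent sources with $P=d_1=1$. For independent sources, the new result covers any number of outputs when the sources are real or complex scalars, and two outputs when the sources have arbitrary dimensions.

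Section II defines the contrast, and Section III relates it to earlier criteria. Section IV states the results. Finite samples are considered in Section V and the limits of the analysis in Section VI. The longer proofs are given in Appendices I–V.

## II. Mixture Model and Proposed Contrast

We observe $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an invertible $K\times K$ matrix and $\mathbf S$ stacks $J\ge2$ sources $\mathbf S_j\in\mathbb R^{d_j}$, with $d_1\ge\cdots\ge d_J$. Let $\bar\Omega(\cdot)$ denote the convex hull of the support. Two assumptions are made throughout.

- $\mathcal A_0$: *Boundedness.* The vector $\mathbf S$ is bounded, and its covariance $\Sigma$ is nonsingular.
- $\mathcal A_1$: *Product hull.* The set $C=\bar\Omega(\mathbf S)$ equals $C_1\times\cdots\times C_J$, where $C_j=\bar\Omega(\mathbf S_j)$.

Each $C_j$ is thus a convex body, that is, a compact convex set with nonempty interior. We write $\rho_j\in[0,1)$ for the largest correlation between a linear function of $\mathbf S_j$ and a linear function of the other sources. Independent sources satisfy $\mathcal A_1$ and have $\rho_j=0$.

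### A. Range of a Vector Output

Let $\mathbf B$ be a $P\times K$ matrix of rank $P$, with $1\le P<K$, and let $W=\mathbf{BA}$. The range of $\mathbf Y=\mathbf{BX}$ is $R(\mathbf Y)=|\bar\Omega(\mathbf Y)|$, where $|\cdot|$ applied to a set denotes volume. The contrast is

$$\mathcal C(\mathbf B)=-\frac{R(\mathbf{BX})}{\sqrt{\det\operatorname{Cov}(\mathbf{BX})}}=-F(W),\qquad F(W)=\frac{|WC|}{\sqrt{\det(W\Sigma W^T)}}. \tag{2}$$

For $P=1$, this is the criterion of [7].

An invertible recombination of the outputs leaves $F$ unchanged, so $F$ depends only on the row space $\mathcal E$ of $W$. We regard local maxima of $\mathcal C$, or equivalently local minima of $F$, as points of the manifold of $P$-dimensional subspaces. The same points are obtained if $\mathbf X$ is whitened and the rows of $\mathbf B$ are kept orthonormal. Local maxima need not be strict unless this is stated.

### B. Mixing and Overlap

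Let $\Pi_j$ be the coordinate projection onto the $j$th block, acting on row vectors. Let $\mathcal U_j$ be its image and $\mathcal U_j'$ its kernel. The subspace $\mathcal E$ is *non-mixing* if

$$\mathcal E=\bigoplus_j(\mathcal E\cap\mathcal U_j).$$

This means that, after an invertible recombination, each output involves one source only. The contrast is *discriminant* if all its local maxima are non-mixing.

For a fixed $j$, put

$$a=\dim(\mathcal E\cap\mathcal U_j),\qquad b=\dim(\mathcal E\cap\mathcal U_j'),\qquad r_j=P-a-b. \tag{3}$$

The *overlap* $r_j$ counts the outputs in which $\mathbf S_j$ stays mixed with the other sources. It vanishes exactly when $\mathcal E$ is invariant under $\Pi_j$. Since $\sum_j\Pi_j=I$, the subspace is non-mixing if and only if $r_2=\cdots=r_J=0$.

The spaces $\mathcal E\Pi_j$ and $\mathcal E(I-\Pi_j)$ have dimensions $a+r_j$ and $b+r_j$. Hence

$$a+r_j\le d_j,\qquad b+r_j\le K-d_j. \tag{4}$$

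Adding these inequalities gives $r_j\le K-P$. Therefore $r_j\le q$ for all $j\ge2$.

### C. Contrast Interpretation

If $\Sigma=I$, then $F$ is the volume of the orthogonal projection of $C$ onto $\mathcal E$. Discriminacy then says that every locally smallest projection of a product of convex bodies is taken onto a subspace that splits along the factors.

## III. Relationship to Other Approaches

### A. Products of Scalar Ranges

Pham [8] measured several outputs by the product of their ranges. For independent scalar sources, Pham and Vrins proved this criterion discriminant in complete separation [9] and in partial separation [10]. It uses the volume of a box enclosing the outputs, whereas (2) uses their convex hull. Section IV-C extends the absence of mixing maxima in [9], [10] to vector sources.

### B. Bounded Component Analysis

The replacement of independence by a product condition on the convex support is due to Cruces [11], who extracted a complex source by minimizing a perimeter. Erdogan [12] developed volume-ratio criteria for dependent sources. Inan, Erdogan, and Cruces [13] showed that a class of these has no spurious local optimum. In those works the sources are real or complex scalars. Here each factor $C_j$ is an arbitrary convex body of any dimension.

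### C. Entropy and Projection Volumes

The use of the support volume, whose logarithm is the Rényi entropy of order zero, goes back to Cruces and Durán [14]. For scalar sources $C$ is a box, and global extremal problems for projections of a cube are classical [15]. We know of no earlier determination of when (2) is discriminant for vector sources.

## IV. Contrast Properties

### A. Non-Mixing Local Maxima

For a subspace $\mathcal E_j\subset\mathcal U_j$, let $F_j(\mathcal E_j)$ be the ratio in (2) for the source $\mathbf S_j$ alone, with $F_j(\{0\})=1$.

*Theorem 1 (Non-Mixing Local Maxima):* Suppose that $\mathcal A_0$ and $\mathcal A_1$ hold and that distinct sources are uncorrelated. Then $\mathcal E=\bigoplus_j\mathcal E_j$ is a local minimum of $F$ if and only if each $\mathcal E_j$ is a local minimum of $F_j$ among the subspaces of $\mathcal U_j$ of the same dimension. The same equivalence holds for strict local minima.

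The proof is in Appendix I. In particular, any set of whole sources with total dimension $P$ gives a strict local maximum of $\mathcal C$.

### B. Discriminacy Property

*1) Methodology:* In [7], a mixing point is excluded by changing the weights of two sources. Its counterpart here is to rescale one source within the mixed outputs. This settles overlap one.

For overlap two, rescaling alone is not enough, and we also apply all nearby linear maps to the contribution of that source. Local optimality then forces a matrix built from $\Sigma$ to be a subgradient of a mixed area. Such a subgradient has a nonnegative determinant. Together with the Alexandrov–Fenchel inequality, this contradicts the second-order condition unless the sources are strongly correlated.

*2) Detailed Results:* For integers $a,b\ge0$, define

$$\beta_{a,b}=\sqrt{\frac{(a+2)(b+2)}{(a+1)(b+1)}},\qquad c_{a,b}=\frac{\beta_{a,b}}{2+\beta_{a,b}},\qquad \rho^\star_{a,b}=\frac{c_{a,b}}{\sqrt{1+c_{a,b}^2}}. \tag{5}$$

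Then $\rho^\star_{0,0}=1/\sqrt5$, and $\rho^\star_{a,b}$ decreases to $1/\sqrt{10}$ as $a$ and $b$ tend to infinity.

*Theorem 2 (Overlap at a Local Maximum):* Suppose that $\mathcal A_0$ and $\mathcal A_1$ hold, and let $\mathcal E$ be a local maximum of $\mathcal C$. For every $j$, one has $r_j\ne1$. If $r_j=2$, then $\rho_j>\rho^\star_{a,b}$, with $a,b$ given by (3).

The proof is in Appendix II. The next two statements, proved in Appendices III and IV, show that nothing more can be excluded.

*Proposition 1:* Let $a,b\ge0$ and $\rho>\rho^\star_{a,b}$. There are two sources of dimensions $a+2$ and $b+2$, satisfying $\mathcal A_0$, $\mathcal A_1$, and $\rho_1\le\rho$, for which $\mathcal C$ has a strict mixing local maximum with $P=a+b+2$.

*Proposition 2:* There are two independent three-dimensional sources, with densities and satisfying $\mathcal A_0$, for which $\mathcal C$ has a strict mixing local maximum with $P=3$.

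We can now state the main result.

*Theorem 3 (Exact Conditions for Discriminacy):* Fix $d_1\ge\cdots\ge d_J$ and $1\le P<K$, and let $q$ be given by (1). All sources are assumed to satisfy $\mathcal A_0$ and $\mathcal A_1$.

1. The contrast is discriminant if $q=1$, or if $q=2$ and $\rho_j\le1/\sqrt{10}$ for all $j$.
2. It is discriminant for all independent sources of these dimensions if and only if $q\le2$.
3. Let $J=2$, $q=2$, and $0\le\rho<1$. It is discriminant for all sources with $\rho_1\le\rho$ if and only if $\rho\le\rho^\star_{a,b}$, where $a=\max(P-d_2,0)$ and $b=\max(P-d_1,0)$.

*Proof:* We have $r_j\le q$ for $j\ge2$, and $\rho^\star_{a,b}>1/\sqrt{10}$. Theorem 2 therefore gives item 1 and the sufficiency in item 2.

If $q\ge3$, then $d_1,d_2\ge3$ and $3\le P\le K-3$. Place the sources of Proposition 2 in the first two blocks, and fill the other $K-6$ coordinates with independent uniform variables. Add $P-3$ of these coordinate directions to the mixing local maximum. Apply Theorem 1, treating the six original coordinates as one source and each added coordinate as another. The enlarged subspace is a strict local maximum. It is still not invariant under $\Pi_1$, which proves item 2.

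In item 3, Theorem 2 shows that a mixing local maximum has $r_1=2$. Its dimensions (3) satisfy $a+b=P-2$, and (4) gives

$$\max(P-d_2,0)\le a\le\min(d_1,P)-2.$$

The two ends differ by $q-2=0$, so $a$ and $b$ have the stated values. Theorem 2 now gives sufficiency. For necessity, complete the sources of Proposition 1 to dimensions $d_1,d_2$ with independent uniform coordinates that are not extracted. This leaves $\rho_1$ unchanged, and Theorem 1 preserves the mixing local maximum. ∎

With two outputs and two sources of dimension at least two, the threshold is exactly $1/\sqrt5$. Taking $d_1=d_2\to\infty$ and $P=K-2$ shows that the constant $1/\sqrt{10}$ in item 1 cannot be increased.

*Corollary 1 (All Local Maxima):* Suppose that $\mathcal A_0$ and $\mathcal A_1$ hold, that distinct sources are uncorrelated, and that $q\le2$. The local maxima of $\mathcal C$ are exactly the $P$-dimensional direct sums of local minima of the $F_j$. For scalar sources, they are the $\binom KP$ coordinate subspaces.

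This follows from Theorems 1 and 3. Setting $P=1$ in the last statement recovers the result of [7].

### C. Products of Scalar Ranges

The obstruction at $q=3$ comes from measuring the outputs jointly. It disappears for the criterion of [8], [10],

$$\mathcal C_\square(\mathbf B)=\frac{\sqrt{\det\operatorname{Cov}(\mathbf{BX})}}{\prod_{i=1}^PR(Y_i)}. \tag{6}$$

*Theorem 4 (Product Criterion):* Suppose that $\mathcal A_0$ and $\mathcal A_1$ hold, and let $1\le P\le K$. At every local maximum of $\mathcal C_\square$ over all $P\times K$ matrices of rank $P$, each output involves one source only.

The proof is in Appendix V. No restriction is placed on dimensions or correlations, but the rows of $\mathbf B$ must be free of orthogonality constraints.

## V. Practical Issues

In practice, (2) is computed from the convex hull and the covariance of $n$ observations. These observations are slightly correlated even when the sources are independent. The correlation margin in Theorem 3 absorbs this effect for finite alphabets, such as digital constellations.

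*Corollary 2 (Sample Contrast):* Let the sources be independent, take finitely many values, and satisfy $\mathcal A_0$. Let $q\le2$. For independent and identically distributed observations, almost surely the sample contrast is discriminant for all sufficiently large $n$.

*Proof:* The sample contrast is (2) for the empirical distribution. Almost surely, this distribution eventually has the same support as $\mathbf S$, and its covariance tends to the block-diagonal matrix $\Sigma$. It thus eventually satisfies $\mathcal A_0$, $\mathcal A_1$, and $\rho_j\le1/\sqrt{10}$ for all $j$. Item 1 of Theorem 3 applies. ∎

The argument needs every combination of source values to be observed, so the sample size it requires grows exponentially with $J$.

## VI. Discussion

A non-mixing solution need not contain a whole vector source. With two outputs, it may consist of one locally narrowest direction from each of two sources. Corollary 1 lists these solutions, and grouping them into complete sources is a separate step.

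Three questions are left open. For $q\ge3$, we do not decide whether a *global* maximum can be mixing. For $q=2$ and more than two sources, the bound $1/\sqrt{10}$ is not claimed to be optimal for each list of dimensions. Finally, the results describe the contrast and do not establish the convergence of any particular algorithm.

## VII. Conclusion

The discriminacy of the minimum-range contrast has been extended from one output and scalar sources to vector outputs and vector sources. For independent bounded sources with nonsingular covariance, it holds in general exactly when $\min\{P,K-P,d_2\}\le2$. For two dependent sources with a product hull, the admissible correlation has been determined in every dimension.

## Appendix I: Proof of Theorem 1

On non-mixing subspaces $F=\prod_jF_j$, which gives necessity.

For sufficiency, whiten each source and choose orthonormal coordinates $(x_j,z_j)$ in block $j$ such that $\mathcal E_j$ extracts $x_j\in\mathbb R^{k_j}$. Each subspace near $\mathcal E$ is described by the outputs

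$$y_j=x_j+\sum_lH_{jl}z_l$$

for a unique small matrix $H$. Let $H^0$ be its block-diagonal part, and let $\varepsilon=\|H-H^0\|_F$. It suffices to prove that, for some $\kappa>0$ and all small $H$,

$$F(H)\ge(1+\kappa\varepsilon)F(H^0). \tag{7}$$

The output covariance is $I+HH^T$. Its terms of first order in $H-H^0$ have zero diagonal blocks. Its determinant therefore equals that for $H^0$ times $1+O(\varepsilon^2)$.

To bound the volume, absorb $H^0$ by replacing $x_j$ with $x_j+H_{jj}z_j$. After a translation, each resulting body $C_j$ contains the centered ball of radius $\eta$ and lies in that of radius $1/\eta$, with $\eta>0$ independent of small $H$.

Let $\mathcal I=\{j:k_j>0\}$. For $j\in\mathcal I$, let $D_j$ be the projection of $C_j$ onto $x_j$, and put $D=\prod_{j\in\mathcal I}D_j$. This is the output hull for $H^0$. Denote the output hull for $H$ by $\mathcal Y$. Set $\delta=\sqrt J\,\varepsilon/\eta^2$, which we may assume to be at most $1/2$, and define

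$$Q_j=\{y:\ y_l\in(1-\delta)D_l\text{ for all }l\in\mathcal I\setminus\{j\}\}.$$

Any two of these sets intersect in $(1-\delta)D$. Hence

$$|\mathcal Y|\ge\sum_{j\in\mathcal I}|\mathcal Y\cap Q_j|-(\#\mathcal I-1)(1-\delta)^P|D|. \tag{8}$$

Fix $j\in\mathcal I$ and values $(y_l)_{l\ne j}$ allowed in $Q_j$. Take any $(x_j,z_j)\in C_j$ and, for $l\ne j$, any $z_l$ with $(y_l,z_l)\in(1-\delta)C_l$. Put $x_l=y_l-\sum_{i\ne l}H_{li}z_i$. Then $\|x_l-y_l\|\le\delta\eta$, so $(x_l,z_l)\in C_l$. The slice of $\mathcal Y$ at $(y_l)_{l\ne j}$ thus contains $D_j+\sum_{l\ne j}H_{jl}z_l$ for every such choice. In particular, its volume is at least $|D_j|$.

If $\|y_l\|\le\eta/4$ for all $l\ne j$, then all $z_l$ with $\|z_l\|\le\eta/4$ are allowed. The slice then contains the sum of $D_j$ and a segment of length $(\eta/2)\max_{l\ne j}\|H_{jl}\|$. Since $D_j$ contains a ball of radius $\eta$, adding this segment increases its volume by at least a constant times that length. Integrating, we obtain

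$$|\mathcal Y\cap Q_j|\ge(1-\delta)^{P-k_j}|D|+\kappa_1\max_{l\ne j}\|H_{jl}\|$$

with a uniform $\kappa_1>0$. Because $\sum_jk_j=P$,

$$\sum_{j\in\mathcal I}(1-\delta)^{P-k_j}-(\#\mathcal I-1)(1-\delta)^P=1+O(\delta^2).$$

Now (8) gives $|\mathcal Y|\ge|D|+\kappa_2\varepsilon-O(\varepsilon^2)$ with $\kappa_2>0$, and (7) follows. ∎

## Appendix II: Proof of Theorem 2

We use the following facts on compact convex sets $A,B\subset\mathbb R^k$ [16, Chs. 5 and 7]. For $t\ge0$,

$$|tA+B|=\sum_{i=0}^k\binom kiV_it^i,\qquad V_i^2\ge V_{i-1}V_{i+1}, \tag{9}$$

where $V_i$ is the mixed volume of $i$ copies of $A$ and $k-i$ copies of $B$. The inequality is that of Alexandrov and Fenchel. Mixed volumes are symmetric, monotone, and translation invariant. They are multiplied by $|\det T|$ when $T$ is applied to all their arguments. Moreover,

$$V(A,B,\ldots,B)=\frac1k\int h_A\,dS_B, \tag{10}$$

where $h_A$ is the support function of $A$ and $S_B$ is the surface area measure of $B$. For a polytope, $S_B$ places the area of each facet at its outer unit normal.

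### A. The Covariance Term

Fix $j$, write $\Pi=\Pi_j$ and $r=r_j$, and suppose that $r\in\{1,2\}$. Equip row vectors with the inner product $u\Sigma v^T$. Put

$$\mathcal E_0=(\mathcal E\cap\mathcal U_j)\oplus(\mathcal E\cap\mathcal U_j').$$

Let the $r$ rows of $G$ be an orthonormal basis of $\mathcal E\cap\mathcal E_0^\perp$, and let the rows of $G'$ be one of $\mathcal E^\perp$. The space $\mathcal E_0$ is invariant under $\Pi$. In an orthonormal basis listing a basis of $\mathcal E_0$, then $G$, then $G'$, the matrix of $\Pi$ is therefore

$$\widehat\Pi=\begin{pmatrix}*&0&0\\ *&M&Z\\ *&Z'&*\end{pmatrix}.$$

From $\widehat\Pi^2=\widehat\Pi$ we get

$$M-M^2=ZZ'. \tag{11}$$

Canonical variates split the space orthogonally into $\Pi$-invariant lines and planes. On a plane with canonical correlation $\varrho$, the matrix of $\Pi$ in a suitable orthonormal basis has rows $(1,0)$ and $(-\varrho/\sqrt{1-\varrho^2},0)$. The operator norm of $\widehat\Pi-\widehat\Pi^T$ is consequently

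$$c=\rho_j/\sqrt{1-\rho_j^2}.$$

Put $\Xi=Z'-Z^T$. The middle block column of $\widehat\Pi-\widehat\Pi^T$ gives

$$\|\Xi\|\le c,\qquad \|M-M^T\|_F^2+\|\Xi\|_F^2\le rc^2. \tag{12}$$

Let the rows of $U$ and $U'$ be bases of $\mathcal E\cap\mathcal U_j$ and $\mathcal E\cap\mathcal U_j'$. For an $r\times r$ matrix $T=I+H$, let $W(T)$ consist of the rows of

$$U,\qquad U',\qquad TG\Pi+G(I-\Pi).$$

The row space of $W(I)$ is $\mathcal E$. Modulo $\mathcal E_0$, the last $r$ rows equal $(I+HM)G+HZG'$. Up to a constant factor, the covariance determinant is thus

$$\mathcal G(T)=\det\big[(I+HM)(I+HM)^T+HZZ^TH^T\big]. \tag{13}$$

### B. The Volume Term

Define the fibers

$$A_x=\{G\Pi s:\ s\in C,\ Us=x\},\qquad B_y=\{G(I-\Pi)s:\ s\in C,\ U's=y\}.$$

The rows of $U$ and $G\Pi$ span $\mathcal E\Pi$, which has dimension $a+r$, so they are independent. Hence $A_x$ has nonempty interior for every interior point $x$ of $UC$. The same holds for $B_y$ and $U'C$. By $\mathcal A_1$ and Fubini's theorem,

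$$|W(T)C|=\int_{UC}\int_{U'C}|TA_x+B_y|\,dy\,dx. \tag{14}$$

An integration is omitted when $a$ or $b$ is zero. Let $\mathcal V(T)$ be (14) divided by its value at $T=I$. Local minimality of $F$ implies

$$\mathcal V(T)\ge\sqrt{\mathcal G(T)}\quad\text{for }T\text{ near }I. \tag{15}$$

If $r=1$, then (14) gives $\mathcal V(1+\tau)=1+p\tau$ with $0<p<1$. Condition (15) reads

$$(1+p\tau)^2\ge(1+M\tau)^2+\tau^2ZZ^T$$

for small $\tau$ of both signs. It forces $M=p$ and $Z=0$, which contradicts (11). Hence $r\ne1$.

From now on $r=2$. Let $\bar A$ and $\bar B$ have the support functions $\int h_{A_x}dx$ and $\int h_{B_y}dy$. These are fiber bodies in the sense of [17], and they have positive width in every direction. Expand (14) by (9), and use (10) in each argument. For $\det T>0$, this gives

$$\mathcal V(T)=p_0+m(T)+p_2\det T,$$

where $p_0,p_2>0$ and $m(T)$ is a positive multiple of $V(T\bar A,\bar B)$. By (10), $m$ is convex and positively homogeneous on the space of all $2\times2$ matrices. Put $p_1=m(I)$, so that $p_0+p_1+p_2=1$.

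The volume of $tW(I)\Pi C+W(I)(I-\Pi)C$ is proportional to $t^a(p_0+p_1t+p_2t^2)$, because the $a$ rows of $U$ are also scaled. Apply the inequality in (9) with $k=P=a+b+2$ and $i=a+1$. With $\beta=\beta_{a,b}$, it yields

$$p_1\ge\beta\sqrt{p_0p_2}>0. \tag{16}$$

### C. The First-Order Condition

Put $N=M-p_2I$. By (13), $\sqrt{\mathcal G(I+H)}=1+\operatorname{tr}(HM)+O(\|H\|^2)$. Hence (15) gives

$$m(I+H)\ge p_1+\operatorname{tr}(HN)-O(\|H\|^2).$$

Convexity removes the error term and extends the inequality to all $H$. Taking $H=\pm\tau I$ then shows that $\operatorname{tr}N=p_1$. Thus

$$m(T)\ge\operatorname{tr}(TN)\quad\text{for all }T. \tag{17}$$

We claim that

$$\det N\ge0. \tag{18}$$

Otherwise $N$ has real eigenvalues of opposite signs, and the positive one, $\lambda$, exceeds the trace $p_1$. Let $\xi$ be a row eigenvector, so that $\xi N=\lambda\xi$. Choose points $u^+$ and $u^-$ of $\bar A$ that maximize and minimize $u\mapsto\xi u$, and set

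$$Q=\frac{(u^+-u^-)\,\xi}{\xi(u^+-u^-)}.$$

The set $Q\bar A$ is a translate of the segment $[u^-,u^+]\subset\bar A$. Monotonicity gives $m(Q)\le m(I)=p_1$. But (17) gives $m(Q)\ge\operatorname{tr}(QN)=\lambda>p_1$. This contradiction proves (18).

### D. The Second-Order Condition

Put $z=\|Z\|_F$. Along $T=(1+\tau)I$,

$$\mathcal V=1+(p_1+2p_2)\tau+p_2\tau^2,\qquad \sqrt{\mathcal G}=1+\tau\operatorname{tr}M+\tau^2\big(\det M+z^2/2\big)+O(\tau^3).$$

We have $\operatorname{tr}M=p_1+2p_2$ and $\det M=\det N+p_1p_2+p_2^2$. Condition (15) therefore implies

$$z^2\le2p_0p_2-2\det N. \tag{19}$$

The same two identities give

$$\operatorname{tr}(M-M^2)=p_1(1-p_1)+2p_0p_2+2\det N.$$

By (11), the left side equals $z^2+\operatorname{tr}(Z\Xi)$. Put $g=2\sqrt{p_0p_2}$. By (18) and (19), $z\le g/\sqrt2$. Using (12), (18), and (19), we obtain

$$p_1(1-p_1)\le p_1(1-p_1)+4\det N\le\operatorname{tr}(Z\Xi)\le z\|\Xi\|_F\le cg. \tag{20}$$

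Since $g\le p_0+p_2=1-p_1$, this implies $p_1\le c$. Since $g\le2p_1/\beta$ by (16), it also implies $\beta(1-p_1)\le2c$. Together,

$$\beta\le2c+\beta p_1\le(2+\beta)c.$$

Thus $c\ge c_{a,b}$, that is, $\rho_j\ge\rho^\star_{a,b}$.

### E. Exclusion of Equality

Suppose that $c=c_{a,b}$. Then $p_1=c$, and both (20) and $g\le1-p_1$ hold with equality throughout. Consequently,

$$p_0=p_2=:p,\qquad \det N=0,\qquad z^2=2p^2,\qquad \|\Xi\|_F^2=2c^2,$$

and $Z$ is a multiple of $\Xi^T$. By (12), $M$ is symmetric and $\Xi^T\Xi=c^2I$, so $ZZ^T=p^2I$. The eigenvalues of $N$ are $0$ and $p_1$, so those of $M$ are $p$ and $1-p$.

Along $T=(1+\tau)I$, we now have $\mathcal V=1+\tau+p\tau^2$ and

$$\mathcal G=\big[(1+p\tau)^2+p^2\tau^2\big]\big[(1+(1-p)\tau)^2+p^2\tau^2\big]=\mathcal V^2+p^2p_1^2\tau^4.$$

This contradicts (15). Hence $\rho_j>\rho^\star_{a,b}$. ∎

## Appendix III: Proof of Proposition 1

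Hulls and covariances can be prescribed separately, up to a scale factor that does not affect local maxima. Indeed, let $C$ be a convex body and $\Gamma$ a positive definite matrix. Let $\Gamma_C$ be the covariance of the uniform law on $C$. Mix this law, with weight $\delta^2$, with the uniform law on an ellipsoid having the same centroid and the covariance $(\delta\Gamma-\delta^2\Gamma_C)/(1-\delta^2)$. For all small $\delta>0$, the mixture has a density, support $C$, and covariance $\delta\Gamma$.

### A. The Sources

Let $\Delta$ be the triangle with vertices $(0,0)$, $(1,0)$, and $(0,1)$, translated to have centroid zero. Fix $\epsilon>0$. On $[-1,1]^a$, let $\phi_a(x)$ be the positive multiple of $1+\epsilon-\|x\|_\infty$ whose mean square is one, with $\phi_0=1$. Define

$$C_1=\{(x,\zeta):\ x\in[-1,1]^a,\ \zeta\in\phi_a(x)\Delta\},$$

$$C_2=\{(y,\zeta'):\ y\in[-1,1]^b,\ \zeta'\in\phi_b(y)\Delta\}.$$

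These sets are convex because the profiles are concave. The profiles approach cones, which are extremal in Berwald's moment inequality [18].

The mean of $(1-\|x\|_\infty)^k$ over the cube is $1/\binom{a+k}{k}$. Hence the mean $\bar\phi_a$ of $\phi_a$ satisfies $\bar\phi_a^2\to(a+2)/(2a+2)$ as $\epsilon\to0$. Put

$$p=\frac1{2+2\bar\phi_a\bar\phi_b}.$$

Then $0<p<1/2$, and $1-2p\to c_{a,b}$.

Take $0<\sigma<p$. Choose $\lambda\in(p,1/2)$ so close to $p$ that

$$\lambda(1-\lambda)+\sigma^2<p, \tag{21}$$

and put $M=\operatorname{diag}(1-\lambda,\lambda)$. Up to a common scale, prescribe the covariance as follows. The vector $(x,y)$ is white and uncorrelated with $(\zeta,\zeta')$. The latter has the covariance of

$$\big(Mu+\sigma v,\ (I-M)u-\sigma v\big),$$

where $(u,v)$ is white in $\mathbb R^4$. Each pair $(\zeta_i,\zeta_i')$ has covariance $\lambda(1-\lambda)-\sigma^2$, and its covariance matrix has determinant $\sigma^2$. Therefore

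$$\frac{\rho_1}{\sqrt{1-\rho_1^2}}=\frac{\lambda(1-\lambda)-\sigma^2}{\sigma}.$$

This tends to $1-2p$ as $\sigma\uparrow p$ and $\lambda\downarrow p$. The parameters can thus be fixed so that $\rho_1\le\rho$.

### B. Reduction to the Mixed Outputs

We show that the mixing outputs $(x,y,\zeta+\zeta')$ give a strict local minimum of $F$. Every nearby subspace has a unique description by outputs

$$(x+L_1\zeta,\ \ y+L_2\zeta',\ \ T\zeta+\zeta'),$$

with $T$ near $I$ and $L=(L_1,L_2)$ small. The matrix $L$ changes the covariance determinant by a factor $1+O(\|L\|^2)$. We claim that it increases the volume by at least $\kappa\|L\|$, with $\kappa>0$ uniform in $T$.

The argument compares parallel chords, as in [19]. Consider the output $x_i+\ell\zeta$ and fix all the other outputs. The points of $C$ that produce these values form a set invariant under $x_i\mapsto-x_i$. The corresponding chord of the output hull is therefore at least as long as it is for $\ell=0$. Thus setting a row of $L_1$ to zero cannot increase the volume. The same holds for $L_2$.

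Set all rows to zero except a longest one, say the row $\ell$ of $L_1$. For some $\eta>0$, the body $C$ contains every point with $(x,y)$ in the cube and $\|\zeta\|,\|\zeta'\|\le\eta$. Suppose that $\|T\|\le2$ and that the last two outputs have norm at most $\eta/2$. Then $x_i=\pm1$ and all $\|\zeta\|\le\eta/4$ are feasible. The chord has length at least $2+\eta\|\ell\|/2$, compared with $2$ for $\ell=0$. Integration proves the claim.

It remains to treat $L=0$.

### C. Strict Minimality in $T$

By (14), the normalized volume is

$$\mathcal V(T)=p+(1-2p)\psi(T)+p\det T,\qquad \psi(T)=V(T\Delta,\Delta)/|\Delta|.$$

For $T$ near $I$, formula (10) gives

$$\psi(T)=\max(T_{11}+T_{21},\,T_{12}+T_{22})+\max(0,-T_{12})+\max(0,-T_{21}).$$

Write $T=t(I+H)$ with $\operatorname{tr}H=0$. Then $\psi(T)=t(1+\nu(H))$, where

$$\nu(H)=\tfrac12\big(|2H_{11}+H_{21}-H_{12}|+|H_{12}|+|H_{21}|\big)\ge|H_{11}|.$$

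The function $\nu$ is a norm on traceless matrices.

The covariance determinant is (13), with $T-I$ as the perturbation and $ZZ^T=\sigma^2I$. Since $\operatorname{tr}(HM)=(1-2\lambda)H_{11}$,

$$\log F(T)-\log F(tI)\ge2(\lambda-p)\nu(H)-O\big(|t-1|\,\|H\|+\|H\|^2\big).$$

This is positive for small $H\ne0$ and $t$ near one. Finally, along $T=(1+\tau)I$,

$$\mathcal V-\sqrt{\mathcal G}=\big(p-\lambda(1-\lambda)-\sigma^2\big)\tau^2+O(\tau^3).$$

By (21), this is positive for small $\tau\ne0$. Hence $T=I$ is a strict local minimum. ∎

## Appendix IV: Proof of Proposition 2

Let $\Delta$ be the tetrahedron whose vertices $v_1,\ldots,v_4$ are the vectors $(\pm1,\pm1,\pm1)^T$ with an even number of minus signs. They satisfy $v_i^Tv_k=-1$ for $i\ne k$, and $\sum_iv_iv_i^T=4I$. Put

$$\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)=\tfrac1{20}\operatorname{diag}(19,1,10).$$

By the opening paragraph of Appendix III, there are independent sources with densities, common support $\Delta$, and covariances $\delta\Lambda$ and $\delta(I-\Lambda)$.

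The outputs $T\mathbf S_1+\mathbf S_2$, with $T$ near $I$, describe all subspaces near the mixing subspace given by $T=I$. Their covariance determinant is proportional to $\det(T\Lambda T^T+I-\Lambda)$. By (9) and (10),

$$\frac{|T\Delta+\Delta|}{|\Delta|}=1+3\psi(T)+3\psi(T^{-1})\det T+\det T,\qquad \psi(T)=\frac14\sum_i\max_k(-v_i^TTv_k).$$

For small $H$, we have $\psi(I+H)=1+\gamma(H)$, where

$$\gamma(H)=\frac14\sum_i\max_{k\ne i}(-v_i^THv_k).$$

Write $T=t(I+H)$ with $\operatorname{tr}H=0$. Since $\gamma$ is Lipschitz,

$$\frac{|T\Delta+\Delta|}{|\Delta|}=(1+t)^3+3t\gamma(H)+3t^2\gamma(-H)+O(\|H\|^2).$$

Put $\nu(H)=\gamma(H)+\gamma(-H)$. It follows that

$$\log F(T)-\log F(tI)=\tfrac38\nu(H)-\operatorname{tr}(H\Lambda)+O\big(|t-1|\,\|H\|+\|H\|^2\big). \tag{22}$$

Explicitly,

$$\nu(H)=\frac14\sum_i\Big(\max_{k\ne i}v_i^THv_k-\min_{k\ne i}v_i^THv_k\Big).$$

If $\nu(H)=0$, then each $H^Tv_i$ is normal to the facet opposite $v_i$, and is thus a multiple of $v_i$. The only linear relation among the vertices is $\sum_iv_i=0$, so the four multiples agree and $H$ is scalar. Hence $\nu$ is a norm on traceless matrices.

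The matrices $O_1=\operatorname{diag}(1,-1,-1)$ and $O_2=\operatorname{diag}(-1,1,-1)$ permute the vertices without fixed points. Therefore

$$\nu(H)\ge\Big|\frac14\sum_iv_i^TH(O_1-O_2)v_i\Big|=2|H_{11}-H_{22}|.$$

Also, $\operatorname{tr}(H\Lambda)=\frac9{20}(H_{11}-H_{22})\le\frac9{40}\nu(H)$. The leading part of (22) is thus at least $\frac3{20}\nu(H)$. So (22) is positive for small $H\ne0$ and $t$ near one.

Finally, up to an additive constant,

$$\log F(e^\tau I)=3\log(1+e^\tau)-\frac12\sum_i\log(\lambda_ie^{2\tau}+1-\lambda_i).$$

At $\tau=0$, the first derivative is $\frac32-\sum_i\lambda_i=0$. The second derivative is

$$\frac34-2\sum_i\lambda_i(1-\lambda_i)=\frac3{50}>0.$$

Hence $T=I$ is a strict local minimum of $F$. ∎

## Appendix V: Proof of Theorem 4

Let $W$ be a local maximum, with its rows $w_i$ scaled so that all outputs have range one. Fix $j$, and let $\mathcal I$ be the set of indices of the rows that belong to neither $\mathcal U_j$ nor $\mathcal U_j'$.

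By $\mathcal A_1$, ranges add across these two spaces. Each row with $i\in\mathcal I$ can therefore be written as

$$w_i=\theta_i^0u_i+(1-\theta_i^0)v_i,$$

where $0<\theta_i^0<1$, $u_i\in\mathcal U_j$, $v_i\in\mathcal U_j'$, and $R(u_i\mathbf S)=R(v_i\mathbf S)=1$. Replacing $\theta^0$ by any $\theta\in[0,1]^{\mathcal I}$ keeps all ranges equal to one. The criterion then equals $\|\omega(\theta)\|$, where

$$\omega(\theta)=w_1(\theta)\wedge\cdots\wedge w_P(\theta)$$

and the Euclidean norm is the one induced by $\Sigma$.

The map $\omega$ is affine in each $\theta_i$. Hence $\omega(\theta^0)$ is the average of its values at the vertices of a small cube centered at $\theta^0$. By local maximality, none of these values has a larger norm than $\omega(\theta^0)$. Strict convexity forces them all to be equal, so $\omega$ is a nonzero constant.

The choices $\theta=(0,\ldots,0)$ and $\theta=(1,\ldots,1)$ thus give bases of the same row space. Both bases consist of vectors of $\mathcal U_j$ and $\mathcal U_j'$, so they contain equally many vectors of $\mathcal U_j$. These two numbers differ by $\#\mathcal I$, and so $\mathcal I$ is empty. As $j$ is arbitrary, each row belongs to a single block. ∎

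## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, pp. 287–314, 1994.

[2] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proc. ICASSP*, 1998, pp. 1941–1944.

[3] F. J. Theis, "Towards a general independent subspace analysis," in *Proc. NIPS*, 2006, pp. 1361–1368.

[4] Z. Szabó, B. Póczos, and A. Lőrincz, "Separation theorem for independent subspace analysis and its consequences," *Pattern Recognit.*, vol. 45, 2012.

[5] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, pp. 59–83, 1995.

[6] D.-T. Pham and F. Vrins, "Local minima of information-theoretic criteria in blind source separation," *IEEE Signal Process. Lett.*, vol. 12, pp. 788–791, 2005.

[7] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, pp. 809–822, 2007.

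[8] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, pp. 363–375, 2000.

[9] D.-T. Pham and F. Vrins, "Discriminacy of the minimum range approach to blind separation of bounded sources," in *Proc. ESANN*, 2006, pp. 377–382.

[10] F. Vrins and D.-T. Pham, "Minimum range approach to blind partial simultaneous separation of bounded sources: Contrast and discriminacy properties," *Neurocomputing*, vol. 70, 2007.

[11] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[12] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[13] H. A. Inan, A. T. Erdogan, and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

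[14] S. Cruces and I. Durán, "The minimum support criterion for blind source extraction: A limiting case of the strengthened Young's inequality," in *Proc. ICA*, LNCS 3195, 2004, pp. 57–64.

[15] G. D. Chakerian and P. Filliman, "The measures of the projections of a cube," *Studia Sci. Math. Hungar.*, vol. 21, pp. 103–110, 1986.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2014.

[17] L. J. Billera and B. Sturmfels, "Fiber polytopes," *Ann. Math.*, vol. 135, pp. 527–549, 1992.

[18] L. Berwald, "Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen," *Acta Math.*, vol. 79, pp. 17–37, 1947.

[19] C. A. Rogers and G. C. Shephard, "Some extremal problems for convex bodies," *Mathematika*, vol. 5, pp. 93–102, 1958.
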